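# The Exact H-Matrix Convergence Domain of the USAOR Method Is Not Semialgebraic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from the convergence conditions of Zhang, Li, Gu, and Liu (2014), we ask exactly when the point USAOR method converges for all matrices, of all orders, whose Jacobi matrix $B$ satisfies $\rho(|B|)\le\nu$. We express the threshold value of $\nu$ through products of two $2\times2$ matrices. On an explicit polyhedral region of the four parameters we then determine the worst matrices: they are cycles ordered according to Christoffel words. As one parameter crosses this region, the density of the worst ordering follows a devil's staircase, and the threshold fails to be analytic on a Cantor set. Hence, unlike the Neumaier–Varga domain for SSOR, the exact domain for USAOR cannot be described by finitely many polynomial inequalities. Finally, we illustrate the results with two examples.

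## 1. Introduction

Consider a real linear system
$$Ax=f,\qquad A=I-B,\qquad B=L+U, \tag{1}$$
where $L$ is strictly lower triangular and $U$ is strictly upper triangular. The unsymmetric accelerated overrelaxation (USAOR) method [1, 2] performs a forward and a backward sweep with four real parameters $a,r,b,t$. It maps an error $x$ to the error $Hx$ given by
$$\begin{aligned}(I-rL)\,y&=[(1-a)I+(a-r)L+aU]\,x,\\ (I-tU)\,Hx&=[(1-b)I+(b-t)U+bL]\,y,\end{aligned}\tag{2}$$
and it converges exactly when $\rho(H)<1$.

*Remark 1.* The choice $r=a$, $t=b$ gives USSOR, and $a=r=b=t$ gives SSOR. Method (2) is the case of one splitting, with $\phi=aI$, $\psi=bI$, $\alpha=r/a$, $\beta=t/b$, of the multisplitting methods in [1].

Let $\mathcal H(\nu)$ be the set of matrices (1), of any order, with $\rho(|B|)\le\nu$. For $\nu<1$ these are H-matrices, and every H-matrix lies in such a class after row scaling. Alefeld and Varga [3] proved that SSOR converges on $\mathcal H(\nu)$ for $0<a<2/(1+\nu)$. Neumaier and Varga [4] found the exact upper bound, which is $2$ for $\nu\le1/2$ and $2/(1+\sqrt{2\nu-1})$ for $1/2<\nu<1$. Cyclic matrices were used to study SSOR in [5] and to obtain bounds for USSOR in [6].

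For USAOR and its multisplitting versions, the results known to us are sufficient conditions [1, 2, 7]. In the scalar case, [1, Theorem 11] requires $0\le\alpha,\beta\le1$ and $0<a,b<2/(1+\rho(|B|))$. That theorem is stated as an equivalence, although by [4] its condition is not necessary. This raises a question: *can it be corrected to an exact condition, given by finitely many polynomial inequalities in the parameters and $\nu$?*

Put $c=(1-a)(1-b)$. Since $H=cI$ for $A=I$, we assume $|c|<1$ throughout. Define the *convergence domain* and the *threshold* by
$$\begin{aligned}\mathcal D&=\{(a,r,b,t,\nu):\ \nu\ge0,\ \rho(H)<1\text{ for all }A\in\mathcal H(\nu)\},\\ \nu_*&=\sup\{\nu:(a,r,b,t,\nu)\in\mathcal D\}.\end{aligned}$$
In this paper we give a formula for $\nu_*$, and we analyze it completely on the region
$$\Omega:\qquad 0\le r<a,\qquad 1+6a\le b<2,\qquad 1<t<b. \tag{3}$$
The analysis shows that $\mathcal D$ is not semialgebraic, so the answer to the question is no.

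The mechanism is known from the theory of the joint spectral radius. Kozyakin [8] proved that stability of matrix products is not a semialgebraic condition. Sturmian maximizing products were found by Bousch and Mairesse [9] and studied further in [10–13]. Morris and Sidorov [11] and Jenkinson and Pollicott [12] obtained devil's staircases for families in which one matrix is multiplied by a scalar. Lemmas 10 and 11 below, and the conclusions on rational and irrational densities in Theorem 14, are versions of results in this literature, and we prove them in the form we need. The new steps are the reduction of USAOR to matrix products, the comparison of all complex eigenvalues with $\lambda=-1$, and monotonicity in $t$, which does not act as a scalar factor.

Section 2 collects the preliminaries. Section 3 gives the general formula for $\nu_*$, and Section 4 treats the region $\Omega$. Examples and conclusions follow in Sections 5 and 6.

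## 2. Notation and Preliminaries

Absolute values of matrices and inequalities between them are entrywise. We use the standard identity
$$\rho(T)=\limsup_{k\to\infty}|\operatorname{tr}T^k|^{1/k}. \tag{4}$$

A *word* is a nonempty finite string $w=w_1\cdots w_q$ of zeros and ones. We write $|w|$ for its length, $\tilde w$ for its reversal and $w^\infty$ for its periodic repetition. Its *density* is its proportion of ones, and it is *mixed* if both letters occur. Sequences are ordered lexicographically. For matrices $T_0,T_1$ we put $T_w=T_{w_1}\cdots T_{w_q}$.

**Definition 2.** For $\xi=p/q\in[0,1]$ in lowest terms, the *Christoffel word* $W(\xi)$ has the letters $\lfloor k\xi\rfloor-\lfloor(k-1)\xi\rfloor$, $k=1,\dots,q$. Fractions $p/q<p'/q'$ are *Farey neighbors* if $p'q-pq'=1$.

The first $k$ letters of $W(\xi)^\infty$ sum to $\lfloor k\xi\rfloor$, and those of $\widetilde{W(\xi)}^\infty$ sum to $\lceil k\xi\rceil$. Both sequences therefore increase strictly with $\xi$.

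**Lemma 3** (see [14, 15]).

1. *$X^\infty<Y^\infty$ if and only if $XY<YX$.*
2. *If $w$ is not a cyclic shift of a power of a Christoffel word, then $w^\infty$ contains both $0z0$ and $1z1$ for some, possibly empty, string $z$.*
3. *For Farey neighbors, $W(p/q)W(p'/q')=W((p+p')/(q+q'))$. Every rational number in $(0,1)$ arises as such a mediant.*

**Lemma 4** (Fricke; see [13, Theorem 2.5]). *For $2\times2$ matrices, $\operatorname{tr}T_w$ is a fixed polynomial in $\operatorname{tr}T_0$, $\operatorname{tr}T_1$, $\det T_0$, $\det T_1$ and $\operatorname{tr}T_0T_1$.*

The last quantity may be replaced by $\det(T_0+T_1)$ or by $\det(T_0-T_1)$, because
$$\det(T_0\pm T_1)=\det T_0+\det T_1\pm(\operatorname{tr}T_0\operatorname{tr}T_1-\operatorname{tr}T_0T_1). \tag{5}$$

## 3. The Exact Threshold of the USAOR Method

For $\lambda\ne c$ define $K_i(\lambda)=M^{-1}N_i$, $i=0,1$, where
$$M=\begin{pmatrix}a-1&1\\ \lambda&b-1\end{pmatrix},\qquad N_0=\begin{pmatrix}a-r&r\\0&b\end{pmatrix},\qquad N_1=\begin{pmatrix}a&0\\ t\lambda&b-t\end{pmatrix}.$$
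Direct calculation gives
$$\begin{gathered}\operatorname{tr}K_0=\frac{r\lambda+(1-b)(a-r)+(1-a)b}{\lambda-c},\qquad \operatorname{tr}K_1=\frac{t\lambda+(1-b)a+(1-a)(b-t)}{\lambda-c},\\ \det K_0=\frac{(a-r)b}{c-\lambda},\qquad \det K_1=\frac{a(b-t)}{c-\lambda},\qquad \det(K_0-K_1)=\frac{rt(1-\lambda)}{\lambda-c}.\end{gathered}\tag{6}$$

**Lemma 5.** *Let $L,U$ be real or complex, and let $\lambda\ne c$. Then $\lambda$ is an eigenvalue of $H$ if and only if $1$ is an eigenvalue of $\mathcal K(\lambda)=L\otimes K_0(\lambda)+U\otimes K_1(\lambda)$.*

*Proof.* With $Hx=\lambda x$ and $z_i=(x_i,y_i)^T$, the equations (2) read $Mz_i=\sum_j(L_{ij}N_0+U_{ij}N_1)z_j$. Since $y$ is a linear function of $x$, we have $z\ne0$ exactly when $x\ne0$. ∎

For a mixed word $w$ of length $q$, let $C_w$ be the permutation matrix of a cycle $i_1\to\cdots\to i_q\to i_{q+1}=i_1$ with $i_{k+1}<i_k$ exactly when $w_k=0$. Such a cycle exists, because the prescribed inequalities form an acyclic orientation of a $q$-gon.

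**Theorem 6.** *Let $|c|<1$ and*
$$R=\sup_{|\lambda|\ge1}\ \sup_{w\text{ mixed}}\rho(K_w(\lambda))^{1/|w|}.$$
*Then $\nu_*=1/R$. For every $\nu>1/R$, some matrix $A=I-\gamma C_w$ with $0<\gamma<\nu$ has $\rho(H)>1$.*

*Proof.* The matrices $K_i(\lambda)$ are bounded on $|\lambda|\ge1$, and both fix $(1,1)^T$ when $\lambda=1$. Hence $1\le R<\infty$. With $B_0=L$ and $B_1=U$,
$$\operatorname{tr}\mathcal K(\lambda)^k=\sum_{|w|=k}\operatorname{tr}B_w\,\operatorname{tr}K_w(\lambda). \tag{7}$$
Only mixed words contribute, since $L$ and $U$ are nilpotent. For $|\lambda|\ge1$ the sum therefore has modulus at most $2R^k\operatorname{tr}|B|^k$, and (4) gives $\rho(\mathcal K(\lambda))\le R\rho(|B|)$. By Lemma 5, the method converges whenever $\rho(|B|)<1/R$.

Now let $B=\gamma C_w$ with $\gamma$ complex and $|w|=q$. The equation $\mathcal Kz=z$ becomes $z_{i_k}=\gamma K_{w_k}z_{i_{k+1}}$. Thus, for $\lambda\neq c$,
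$$\lambda\text{ is an eigenvalue of }H\iff 1\text{ is an eigenvalue of }\gamma^qK_w(\lambda). \tag{8}$$
If $\nu>1/R$, choose $w$ and $\lambda$ with $\rho(K_w(\lambda))>\nu^{-q}$. By continuity we may take $|\lambda|>1$. Then (8) gives a complex $\gamma$ with $|\gamma|<\nu$ and $\rho(H)>1$. Both inequalities survive a small change of $\gamma$, so we may assume $\gamma^m=|\gamma|^m$ for some $m\ge1$. Applying (8) to the word $w^m$ shows that $\rho(H)>1$ for the real matrix $I-|\gamma|C_{w^m}$. ∎

For USSOR the products have rank at most one, and the formula becomes elementary.

**Corollary 7.** *If $r=a$, $t=b$ and $0<a,b<2$, then*
$$\nu_*=\min\Big\{1,\ \frac{2-a-b+ab}{ab+|a-b|}\Big\}.$$

*Proof.* Here $\det K_0=\det K_1=0$, and (5), (6) give $\operatorname{tr}K_0K_1=(1-c)^2\lambda/(\lambda-c)^2\ne0$. The trace of $K_w$ is a product of factors $\operatorname{tr}K_0$, $\operatorname{tr}K_1$ and $\operatorname{tr}K_0K_1$, one for each cyclic occurrence of $00$, $11$ and $01$. So $R$ is the supremum over $|\lambda|\ge1$ of $|\operatorname{tr}K_0|$, $|\operatorname{tr}K_1|$ and $|\operatorname{tr}K_0K_1|^{1/2}$.

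The first two are moduli of real Möbius functions and are largest at $\lambda=\pm1$. Together they give $\max\{1,(ab+|a-b|)/(1+c)\}$. The third gives $(1-c)/(1-|c|)$. This equals $1$ if $c\ge0$. If $c<0$, then $\max\{a,b\}>1$, so $1-c=a+b-ab\le ab+|a-b|$. ∎

For $a=b$ this recovers the bound of Neumaier and Varga [4].

## 4. Worst Orderings and the Devil's Staircase

In this section the parameters lie in $\Omega$. Then $a<1/6$, $c<0$ and $\delta:=1+c\in(0,1)$. Put
$$\begin{gathered}s_0=\frac{a+b-2ab-r(2-b)}{\delta},\qquad s_1=\frac{t(2-a)-(a+b-2ab)}{\delta},\\ d_0=\frac{(a-r)b}{\delta},\qquad d_1=\frac{a(b-t)}{\delta},\qquad d_2=\frac{2rt}{\delta}.\end{gathered}$$
Define real matrices
$$P_i=\begin{pmatrix}e_i&-h_i\\ h_i&g_i\end{pmatrix},\qquad i=0,1,$$
by
$$\begin{aligned}e_0&=\frac{b(2-4a+a^2+ar)}{\delta(2-a)},& g_0&=\frac{a-2r}{2-a},& h_0&=-(1-r)h_1,\\ e_1&=\frac{(2-a)^2t-b(2-4a+a^2)}{\delta(2-a)},& g_1&=-\frac{a}{2-a},& h_1&=\frac{\sqrt{2ab/\delta}}{2-a}.\end{aligned}$$
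Expanding gives $\operatorname{tr}P_i=s_i$, $\det P_i=d_i$ and $\det(P_0+P_1)=-d_2$. By (6), the pair $(-K_0(-1),K_1(-1))$ has the same five invariants. So, by Lemma 4, corresponding products of the two pairs have the same eigenvalues. We write $\rho_w=\rho(P_w)$.

**Lemma 8.** *The eigenvalues of $P_i$ satisfy $\rho_i>1>\rho_i'>0$. Moreover, $\rho(K_i(\lambda))\le\rho_i$ for $|\lambda|\ge1$.*

*Proof.* Define
$$G_0(\mu)=\frac{(1-a-(a-r)\mu)(b-1+b\mu)}{1+r\mu},\qquad G_1(\mu)=(1-a+a\mu)\Big(b-1+\frac{b(t-1)\mu}{1-t\mu}\Big).$$
Away from the poles, $-1/\mu$ is an eigenvalue of $K_0(\lambda)$ exactly when $G_0(\mu)=-\lambda$, and $1/\mu$ is an eigenvalue of $K_1(\lambda)$ exactly when $G_1(\mu)=-\lambda$. Also $G_0(0)=G_1(0)=|c|<1$.

*Case $i=1$.* The Taylor coefficients of $G_1$ are positive, and $G_1(\mu)\to\infty$ as $\mu\uparrow1/t$. Hence $G_1(m)=1$ for some $m\in(0,1/t)$, and $|G_1(\mu)|<1$ for $|\mu|<m$. This gives $\rho(K_1(\lambda))\le1/m=\rho_1$, with $\rho_1>t>1$. The other eigenvalue of $P_1$ is $d_1m\in(0,1)$, since $a(b-t)<2-b+a(b-1)=\delta$.

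*Case $i=0$.* We have $G_0(1)\ge(1-2a)(1+12a)>1$, and $G_0$ vanishes at $(1-a)/(a-r)>1$. So the quadratic equation $G_0=1$ has one root $m\in(0,1)$ and one root greater than $1$. This proves the claim on $P_0$, with $\rho_0=1/m$.

Put $E=1-a-(a-r)m$ and $F=1+rm$. Then $E\ge E/F\ge1-2a\ge2/3$ and $b-1+bm=F/E$. For $|\mu|=m$ and $y=2(m-\operatorname{Re}\mu)\ge0$,
$$|G_0(\mu)|^2=\frac{(1-k_1y)(1+k_2y)}{1-k_3y},$$
where
$$k_1=\frac{b(b-1)E^2}{F^2},\qquad k_2=\frac{(1-a)(a-r)}{E^2},\qquad k_3=\frac r{F^2}.$$
Since $k_1\ge8a/3$ and $k_2+k_3\le9a/4$, we get $|G_0|\le1$ on this circle. The maximum principle gives $|G_0|<1$ inside it, so $\rho(K_0(\lambda))\le1/m$. ∎

The next lemma shows that $\lambda=-1$ is the worst value for all words at once.

**Lemma 9.** *For every word $w$ and every $|\lambda|\ge1$, we have $|\operatorname{tr}K_w(\lambda)|\le\operatorname{tr}P_w$.*

*Proof.* We have $|\lambda-c|\ge\delta$ and $|1-\lambda|/|\lambda-c|\le1+(1-c)/\delta=2/\delta$. So (6) gives $|\det K_i|\le d_i$ and $|\det(K_0-K_1)|\le d_2$.

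Let $\zeta_1,\zeta_2$ and $\eta_1,\eta_2$ be the eigenvalues of $K_0(\lambda)$ and $K_1(\lambda)$, in order of decreasing modulus. By Lemma 4, $\operatorname{tr}K_w=\operatorname{tr}T_w$ for
$$T_0=\begin{pmatrix}\zeta_1&1\\0&\zeta_2\end{pmatrix},\qquad T_1=\begin{pmatrix}\eta_1&0\\ \det(K_0-K_1)-(\zeta_1-\eta_1)(\zeta_2-\eta_2)&\eta_2\end{pmatrix}.$$
For $k,l>0$ set
$$Q_0=\begin{pmatrix}k&1\\0&d_0/k\end{pmatrix},\qquad Q_1=\begin{pmatrix}l&0\\ d_2+(k+l)(d_0/k+d_1/l)&d_1/l\end{pmatrix},$$
and let $F(k,l)=\operatorname{tr}Q_w$. Choose $k=\max\{|\zeta_1|,\sqrt{d_0}\}$ and $l=\max\{|\eta_1|,\sqrt{d_1}\}$. Then $|T_i|\le Q_i$, so $|\operatorname{tr}K_w|\le F(k,l)$. Lemma 8 gives $k\le\rho_0$ and $l\le\rho_1$.

The function $F$ is a Laurent polynomial with nonnegative coefficients, so it is convex in $\log k$. Since $\det Q_i=d_i$ and $\det(Q_0+Q_1)=-d_2$, Lemma 4 shows that $F$ is unchanged by $k\mapsto d_0/k$. Hence $F$ is nondecreasing in $k$ for $k\ge\sqrt{d_0}$. Likewise it is nondecreasing in $l$ for $l\ge\sqrt{d_1}$. Therefore $F(k,l)\le F(\rho_0,\rho_1)=\operatorname{tr}P_w$. ∎

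Applying Lemma 9 to the powers of $w$ and using (4), we obtain
$$R=\sup_{w\text{ mixed}}\rho_w^{1/|w|}. \tag{9}$$

We next describe the products $P_w$. Since $|a-2r|\le a<\frac56\sqrt{2a}$, we have $|g_i|<|h_i|$. By Lemma 8, $(e_i-g_i)^2>4h_i^2$ and $e_i-g_i=s_i-2g_i>0$, so $e_i-g_i>2|h_i|$. In the basis $(1,1)^T,(1,-1)^T$, the entries of $P_i$ are $s_i/2$ and $(e_i-g_i\pm2h_i)/2$. They are all positive.

It follows that $P_i$ acts on the directions $(1,\sigma)^T$, $|\sigma|\le1$, by an increasing map
$$\Phi_i(\sigma)=\frac{h_i+g_i\sigma}{e_i-h_i\sigma},\qquad -1<\Phi_0<0<\Phi_1<1.$$
Each $P_w$ has a right Perron vector $(1,\sigma_w)^T$ with $|\sigma_w|<1$. Comparing two sequences at their first difference gives
$$X^\infty<Y^\infty\iff\sigma_X<\sigma_Y. \tag{10}$$
With $J=\operatorname{diag}(1,-1)$ we have $P_w^T=JP_{\tilde w}J$. So the left Perron vector of $P_w$ is $(1,-\tau_w)$, where $\tau_w=\sigma_{\tilde w}$.

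Let $\Pi_w$ be the Perron projection of $P_w$. Then $P_w/\rho_w=\kappa_wI+(1-\kappa_w)\Pi_w$ with $0<\kappa_w<1$, and
$$\operatorname{tr}\Pi_X\Pi_Y=1+\chi(X,Y),\qquad \chi(X,Y)=\frac{(\sigma_X-\sigma_Y)(\tau_X-\tau_Y)}{(1-\sigma_X\tau_X)(1-\sigma_Y\tau_Y)}. \tag{11}$$

**Lemma 10.** *The number $\rho_{XY}-\rho_X\rho_Y$ has the sign of $\chi(X,Y)$.*

*Proof.* Put $\kappa=\kappa_X\kappa_Y$. The matrix $P_{XY}/(\rho_X\rho_Y)$ has determinant $\kappa$ and trace $1+\kappa+(1-\kappa_X)(1-\kappa_Y)\chi(X,Y)$. Its trace also equals $z+\kappa/z$, where $z>\sqrt\kappa$ is its spectral radius. The function $z+\kappa/z$ is increasing for $z>\sqrt\kappa$. ∎

For $\xi=p/q$ in lowest terms, define
$$S(\xi)=\frac1q\log\rho_{W(\xi)}.$$

**Lemma 11.** *The function $S$ extends to a continuous, strictly concave function on $[0,1]$, with the following properties.*

1. *Every word $w$ of density $\xi$ satisfies $\log\rho_w\le|w|S(\xi)$.*
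2. *If $p/q<p'/q'$ are Farey neighbors with Christoffel words $X,Y$, the one-sided derivatives are*
$$\begin{aligned}S'_+(p/q)&=q\log\operatorname{tr}(\Pi_XP_Y)-q'\log\rho_X,\\ S'_-(p'/q')&=q\log\rho_Y-q'\log\operatorname{tr}(\Pi_YP_X).\end{aligned}\tag{12}$$
3. *$S'_-(\xi)>S'_+(\xi)$ at every rational $\xi\in(0,1)$.*

*Proof.* Consider all finite families of words with the same total length and the same total number of ones as $w$. Choose one that maximizes the sum of the numbers $\log\rho_V$ over its members $V$.

Suppose a member is not a cyclic shift of a power of a Christoffel word. Regard it as a circular word, and cut it after the first letters of the strings $0z0$ and $1z1$ from Lemma 3(2). This gives words $X,Y$ such that $(XY)^\infty$ begins with $z0$, $(YX)^\infty$ begins with $z1$, $X$ ends in $1$, and $Y$ ends in $0$. By Lemma 3(1) and (10), $\sigma_X<\sigma_Y$ and $\tau_X>\tau_Y$. Hence $\rho_X\rho_Y>\rho_{XY}$, contradicting maximality.

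We may therefore take every member to be a power of a Christoffel word. If two such words $X,Y$ have different densities, then $\chi(X,Y)>0$ by (10) and the observation after Definition 2. Joining them would increase the sum. So all members have density $\xi$, which proves (1).

For powers $X,Y$ of $W(\xi)$ and $W(\xi')$, with $\xi\ne\xi'$, we now have
$$|X|S(\xi)+|Y|S(\xi')<\log\rho_{XY}\le|XY|\,S\Big(\frac{|X|\xi+|Y|\xi'}{|XY|}\Big).$$
Thus $S$ is strictly concave on the rationals, and it extends continuously to $(0,1)$.

For Farey neighbors, $X^kY$ is a Christoffel word whose density exceeds $p/q$ by $1/(q(kq+q'))$. Moreover, $\rho_{X^kY}/\rho_X^k\to\operatorname{tr}(\Pi_XP_Y)>0$. This gives the first formula in (12), and the words $XY^k$ give the second. The case $X=0$, $Y=1$ also gives continuity at the endpoints.

Finally, write $W(\xi)=Z=XY$ as in Lemma 3(3). Since $\Pi_{YX}=P_Y\Pi_ZP_X/\rho_Z$, formulas (11) and (12) give
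$$S'_-(\xi)-S'_+(\xi)=-|Z|\log\frac{\operatorname{tr}(\Pi_ZP_X)\operatorname{tr}(\Pi_ZP_Y)}{\rho_Z}=-|Z|\log\big(1+\chi(XY,YX)\big).$$
Here $XY<YX$ and $\widetilde{XY}=\tilde Y\tilde X>\tilde X\tilde Y=\widetilde{YX}$. Hence $\chi(XY,YX)<0$, which proves (3). ∎

Let $\xi_*$ be the unique maximum point of $S$. For coprime $0<p<q$, let $E_{p,q}$ be the $q\times q$ matrix with entries $+1$ at $(i,i+q-p)$ for $i\le p$, entries $-1$ at $(i,i-p)$ for $i>p$, and zeros elsewhere. Up to signs, it is the $p$th power of the cyclic shift in [1, Example 2].

**Theorem 12.** *Let $(a,r,b,t)\in\Omega$. Then*
$$\nu_*=\exp(-S(\xi_*))=\inf_{0<p/q<1}\rho_{W(p/q)}^{-1/q}<1,$$
*where the fractions are in lowest terms. At the threshold, the following hold.*

1. *If $\xi_*=p/q\in(0,1)$ in lowest terms, then $H$ has the eigenvalue $-1$ for $A=I-\nu_*E_{p,q}$. The method converges for every $A\in\mathcal H(\nu_*)$ of order less than $q$.*
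2. *If $\xi_*$ is irrational, or equals $0$ or $1$, the method converges for every $A\in\mathcal H(\nu_*)$.*

*Proof.* The formula follows from Theorem 6, (9) and Lemma 11, and $R\ge\rho_0>1$.

The cycle of $E_{p,q}$, started at the index $q$, spells $W(p/q)$. Its entries below the diagonal are negative. As in (8), $-1$ is therefore an eigenvalue of $H$ for $I-\gamma E_{p,q}$ when $\gamma^q\rho_{W(p/q)}=1$. This proves the first assertion of (1).

Now suppose that $A\in\mathcal H(\nu_*)$ has order $n$ and $\rho(H)\ge1$. It remains to show that $\xi_*$ is a rational number in $(0,1)$ with denominator at most $n$.

Put $\mathcal P=|L|\otimes P_0+|U|\otimes P_1$. By (7) and Lemma 9, $|\operatorname{tr}\mathcal K(\lambda)^k|\le\operatorname{tr}\mathcal P^k$ for $|\lambda|\ge1$. Lemma 5 and (4) then give $\rho(\mathcal P)\ge1$. After passing to a suitable strongly connected component of the graph of $B$, we may assume that $|B|$ is irreducible.

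Work in the basis in which $P_0,P_1$ are positive. The ratios between entries of $P_w$ are bounded independently of $w$. Also $\operatorname{tr}P_w\le2R^{|w|}$ by Lemma 11(1). So the matrices $P_w/R^{|w|}$ are bounded. Consequently $\|z\|=\sup_w\|P_wz\|_2/R^{|w|}$, with the empty word included, is a norm in which $\|P_i\|\le R$.

Let $z=(z_i)$ be a nonnegative eigenvector of $\mathcal P$ for $\rho(\mathcal P)$, and put $y_i=\|z_i\|$. Then $y\le R|B|y$. Since $|B|$ is irreducible and $\rho(R|B|)\le1$, we must have $y=R|B|y$ and $y>0$. For each $k$,
$$y_i\le\|(\mathcal P^kz)_i\|\le\sum|B_{ii_1}\cdots B_{i_{k-1}i_k}|\,\|P_w\|\,y_{i_k}\le((R|B|)^ky)_i=y_i.$$
The sum runs over walks of length $k$ from $i$, and $w$ records which steps belong to $L$ and which to $U$. Thus $\|P_w\|=R^{|w|}$ for every walk.

Going repeatedly around a simple cycle gives a mixed word $w$ with $|w|\le n$ and $\rho_w=R^{|w|}$. By Lemma 11, its density is $\xi_*$. ∎

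From now on fix $a,r,b$ and let $t$ vary in $(1,b)$. We write $S_t$, $\xi_*(t)$ and $\nu_*(t)$. Among the entries of $P_0$ and $P_1$, only $e_1$ depends on $t$, with derivative $(2-a)/\delta$.

**Lemma 13.** *There is an $\varepsilon>0$ such that, for $1<t<t'<b$ and rational $\xi$, each one-sided derivative in (12) satisfies*
$$(S_{t'})'_\pm(\xi)-(S_t)'_\pm(\xi)\ge\varepsilon(t'-t).$$

*Proof.* Differentiating the simple eigenvalue $\rho_w$ gives
$$\frac{\partial\log\rho_w}{\partial e_1}=\sum_{k:\,w_k=1}\varphi(\sigma_k,\tau_k),\qquad \varphi(\sigma,\tau)=\frac1{e_1-h_1(\sigma+\tau)-g_1\sigma\tau}.$$
Here $w$ is extended periodically in both directions, and $\sigma_k,\tau_k$ are the directions, as in (10), of the sequences $w_{k+1}w_{k+2}\cdots$ and $w_{k-1}w_{k-2}\cdots$. Since $|g_1|<h_1$ and $e_1-g_1>2h_1$, the function $\varphi$ is increasing in both arguments on $[-1,1]^2$. It is at least $1/(e_1+3h_1)$ there.

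Let $\xi$ be rational and let $y$ be uniformly distributed in $[0,1)$. The sequence $\lfloor y+k\xi\rfloor-\lfloor y+(k-1)\xi\rfloor$, $k\in\mathbb Z$, is a uniformly distributed shift of the periodic extension of $W(\xi)$. Its letter at $k=0$ is $1$ exactly when $y<\xi$. Hence
$$\frac{\partial S(\xi)}{\partial e_1}=\int_0^\xi\varphi\big(\sigma(y,\xi),\tau(y,\xi)\big)\,dy,$$
where $\sigma(y,\xi)$ and $\tau(y,\xi)$ belong to the letters after and before $k=0$.

For $y<\xi$, the partial sums of these two sequences are $\lfloor y+k\xi\rfloor$ and $-1-\lfloor y-(k+1)\xi\rfloor$. Both are nondecreasing in $\xi$, so by (10) the integrand is nondecreasing in $\xi$. For rational $\xi<\xi'$ it follows that
$$\partial_tS_t(\xi')-\partial_tS_t(\xi)\ge\frac{2-a}{\delta(e_1+3h_1)}\,(\xi'-\xi).$$
The coefficient has a positive lower bound $\varepsilon$ on $(1,b)$. Integrate in $t$, divide by $\xi'-\xi$, and pass to the one-sided limits. ∎

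**Theorem 14.** *Fix $0\le r<a$ and $1+6a\le b<2$.*

1. *The function $\xi_*(t)$ is continuous and nondecreasing from $(1,b)$ onto $[0,1]$. It takes each rational value on an interval of positive length, and each irrational value exactly once.*
2. *The set $\Gamma$ where $\xi_*$ is not locally constant is a Cantor set of Hausdorff dimension zero. The threshold $\nu_*(t)$ is real analytic near $t$ if and only if $t\notin\Gamma$.*
3. *Neither the function $\nu_*(t)$ nor the convergence domain $\mathcal D$ is semialgebraic.*

*Proof.* *Step 1: the extreme values.* By (5), $\operatorname{tr}P_0P_1=s_0s_1+d_0+d_1+d_2$. Also $\Pi_i=(P_i-\rho_i'I)/(\rho_i-\rho_i')$. Formula (12) with $X=0$, $Y=1$ therefore gives
$$\begin{aligned}\xi_*=0&\iff\rho_0(s_0-s_1)\ge3d_0+d_1+d_2,\\ \xi_*=1&\iff\rho_1(s_1-s_0)\ge d_0+3d_1+d_2.\end{aligned}\tag{13}$$
At $t=1$,
$$\delta(s_0-s_1-3d_0-d_1-d_2)=2(b-1)(1-4a+2r)-4a>0,$$
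because $b-1\ge6a$ and $a<1/6$. At $t=b$,
$$\delta(s_1-s_0-d_0-3d_1-d_2)=2(b-1)(a-r)>0.$$
Since $\rho_i>1$, we conclude that $\xi_*=0$ for $t$ near $1$ and $\xi_*=1$ for $t$ near $b$.

*Step 2: rational values.* For rational $\xi\in(0,1)$,
$$\xi_*(t)=\xi\iff(S_t)'_+(\xi)\le0\le(S_t)'_-(\xi). \tag{14}$$
Both derivatives are continuous in $t$ by (12) and strictly increasing by Lemma 13. By Step 1 both change sign, and by Lemma 11(3) their zeros differ. So (14) defines an interval of positive length.

Lemma 13 also shows that $\xi_*$ is nondecreasing. A nondecreasing function that takes every rational value in $[0,1]$ has no jumps. Hence $\xi_*$ is continuous and onto.

*Step 3: irrational values.* All values in $(0,1)$ are taken on a compact subinterval of $(1,b)$, and we restrict $t$ to it. There the maps $\Phi_i$ send $[-1,1]$ into a fixed compact part of $(-1,1)$. They therefore contract the hyperbolic metric of $(-1,1)$ by a common factor $\theta<1$.

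Let $p/q<p'/q'$ be Farey neighbors with words $X,Y$. Every fraction strictly between them has denominator at least $q+q'$. By the partial sums noted after Definition 2, $X^\infty$ and $Y^\infty$ share their first $q'-1$ letters, and $\tilde X^\infty$ and $\tilde Y^\infty$ share their first $q-1$ letters. Thus $0<\chi(X,Y)\le C\theta^{q+q'}$ for a constant $C$.

Since $\operatorname{tr}(\Pi_XP_Y)/\rho_Y=1+(1-\kappa_Y)\chi(X,Y)$, and symmetrically in $X,Y$, formula (12) yields
$$S'_+(p/q)-S'_-(p'/q')\le C(q+q')\theta^{q+q'}.$$
Suppose $t<t'$ and both $\xi_*(t)$ and $\xi_*(t')$ lie in $(p/q,p'/q')$. Then $(S_t)'_+(p/q)>0>(S_{t'})'_-(p'/q')$, and Lemma 13 gives
$$\varepsilon(t'-t)\le C(q+q')\theta^{q+q'}.$$

The fractions with denominator at most $N$ divide $[0,1]$ into at most $N^2$ Farey intervals, each with $N<q+q'\le2N$. So the set where $\xi_*$ is irrational is covered by $N^2$ sets of diameter $O(N\theta^N)$, and it has Hausdorff dimension zero. The same diameter bound shows that each irrational value is taken once. This proves (1).

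*Step 4: analyticity.* The set $\Gamma$ consists of the points where $\xi_*$ is irrational, together with countably many endpoints of intervals. It is nonempty and compact, and by continuity of $\xi_*$ it has no isolated points. Having dimension zero, it is a Cantor set.

Near a point outside $\Gamma$, we have $\nu_*(t)=\exp(-S_t(\xi))$ for a fixed rational $\xi$, and this is analytic in $t$. Conversely, suppose $\nu_*$ is analytic on an open interval meeting $\Gamma$. Then $\xi_*$ is not constant on that interval, so it equals some rational $\xi$ on a subinterval. The identity $\nu_*(t)=\exp(-S_t(\xi))$ extends from the subinterval to the whole interval. Uniqueness of the maximum point forces $\xi_*\equiv\xi$ there, a contradiction. This proves (2).

A semialgebraic function of one variable is analytic outside a finite set [16], so $\nu_*(t)$ is not semialgebraic. If $\mathcal D$ were semialgebraic, then $\nu_*(t)$ would be semialgebraic by the Tarski–Seidenberg theorem [16]. This proves (3). ∎

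*Remark 15.* Theorems 12 and 14 show that, for fixed $a,r,b$ as above, every integer $q\ge2$ occurs as the least order of a matrix on which the method fails at its threshold. For uncountably many $t\in\Gamma$, no matrix fails at the threshold. Allowing all orders is essential: for a fixed order, the domain is semialgebraic by quantifier elimination.

*Remark 16.* The hypotheses of [1] allow a nontriangular $U$ with $|B|=|L|+|U|$. On $\Omega$, with one splitting, this does not change the threshold. Indeed, $\rho_w\le R^{|w|}$ holds for all words, so the estimate following (7) remains valid. Also, $I-tU$ is invertible when $\rho(|B|)<1/R$, because $t<\rho_1\le R$.

## 5. Numerical Examples

*Example 1.* Take $a=1/10$, $r=0$ and $b=8/5$. Then
$$s_0=3,\qquad s_1=\frac{95t-69}{23},\qquad d_0=\frac8{23},\qquad d_1=\frac{8-5t}{23},\qquad d_2=0.$$
The condition of [1] requires $\rho(|B|)<1/4$. Table 1 lists five steps of the staircase, obtained from (12)–(14), with one value of the exact threshold on each. The entries are rounded. Infinitely many further steps lie between any two consecutive rows, even where the printed endpoints coincide.

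**Table 1:** Worst orderings and exact thresholds.

| $\xi_*$ | Word | Range of $t$ | Sample $t$ | $\nu_*$ at the sample |
|---|---|---|---|---|
| $0$ | 0 | 1 to 1.36051 | 1.2 | 0.3473 |
| $1/3$ | 001 | 1.36096 to 1.36851 | 1.365 | 0.3466 |
| $1/2$ | 01 | 1.36851 to 1.48495 | 1.4 | 0.3383 |
| $2/3$ | 011 | 1.48495 to 1.48535 | 1.4852 | 0.3198 |
| $1$ | 1 | 1.48535 to 1.6 | 1.5 | 0.3136 |

*Example 2.* Keep these parameters and take $t=7/5$. Then $\operatorname{tr}P_{01}=201/23$ and $\det P_{01}=8/529$, and Theorem 12 gives
$$\nu_*^{-2}=\frac{201+\sqrt{40369}}{46}.$$
As a direct check, apply (2) to $A=\begin{pmatrix}1&-\gamma\\ \gamma&1\end{pmatrix}=I-\gamma E_{1,2}$. This gives
$$\det(I+H)=\frac{529-4623\gamma^2+8\gamma^4}{2500},$$
whose least positive root is $\nu_*$.

## 6. Conclusions

We have expressed the exact H-matrix threshold of the point USAOR method through products of two $2\times2$ matrices. For USSOR with parameters in $(0,2)$, the threshold has an elementary form. On the region $\Omega$ it is governed by Christoffel words and is nonanalytic on a Cantor set of values of $t$. Therefore no finite system of polynomial inequalities describes the exact convergence domain of USAOR.

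We have not identified the worst words for general parameters outside $\Omega$, in particular for the symmetric method with $a=b$ and $r=t$. The exact domain over all multisplittings with two or more different splittings is a separate question and is not treated here.
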